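# Global and superexponential observers with scalar output for nonautonomous semilinear parabolic-like equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodrigues proved that a persistently bounded solution of a known nonautonomous parabolic equation with a subcritical nonlinearity can be estimated exponentially fast from finitely many averages, measured at all times. His number of averages grows with the initial error, the desired rate, and the size of the solution. We improve this theorem in two ways.

First, once the nonlinearity is truncated at a known bound for the solution, the same estimate holds for every initial error with one fixed set of sensors. This remains true if the sensors are read one at a time in rapid succession.

Second, if the sensor is redrawn at random for each reading, then one exact scalar reading every $T$ units of time suffices, for any $T>0$. Almost surely, a single estimator of variational type converges faster than every exponential to every persistently bounded solution. Here critical nonlinearities are allowed. For scalar second-order equations in bounded smooth or convex domains of dimension $d\le3$, the sensors can be indicator functions, and the error is eventually at most $\exp(-cT^{-2/d}t^{1+2/d})$. Apart from the value of $c$, no method using as many readings has a smaller worst-case error, even for the heat equation.

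## 1. Introduction

Consider the evolution equation

$$\dot y+Ay+F(t,y)=0,\qquad F(t,y)=A_{\rm rc}(t)y+\mathcal N(t,y)-f(t),\qquad t\ge0,\tag{1.1}$$

in Hilbert spaces $\mathrm D(A)\subset V\subset H$. The diffusion-like operator $A$ has eigenvalues $0<\alpha_1\le\alpha_2\le\cdots$. The map $F$ collects a linear reaction-convection term, a nonlinearity, and a forcing. Both $A$ and $F$ are known, while $y(0)$ is not. We want to estimate $y(t)$ from past values of averages $(\mathfrak w,y)_H$. The weight $\mathfrak w\in H$ is called a sensor.

Solutions of (1.1) may blow up, so the targeted one has to be restricted. We call it *persistently bounded by* $M\ge1$ if

$$\sup_{t\ge0}|y(t)|_V\le M,\qquad \sup_{t\ge0}\int_t^{t+1}|y(s)|_{\mathrm D(A)}^2\,ds\le M^2.\tag{1.2}$$

Our starting point is a theorem of Rodrigues [15, Thm. 3.1]. Suppose that $\mathcal N$ is subcritical and that the sensors satisfy a Poincaré-like condition. Given $M$, $R>0$, $\mu>0$, and $\varrho>1$, a Luenberger observer fed continuously by enough sensors achieves

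$$|\widehat y(t)-y(t)|_V\le\varrho\, e^{-\mu(t-s)}|\widehat y(s)-y(s)|_V,\qquad t\ge s\ge0,\tag{1.3}$$

whenever $|\widehat y(0)-y(0)|_V\le R$. The number of sensors depends on $(R,M,\mu,\varrho)$.

### 1.1. The main results

We study two observers.

**A truncated Luenberger observer.** Take sensors $\mathfrak w_1,\dots,\mathfrak w_{S_\sigma}$ with outputs $w_i(t)=(\mathfrak w_i,y(t))_H$, and a symmetric positive definite matrix $G\in\mathbb R^{S_\sigma\times S_\sigma}$. Put

$$\mathfrak g_i=A^{-1}\sum_jG_{ji}\mathfrak w_j,\qquad \Pi_Mu=\min\{1,M/|u|_V\}\,u.$$

The observer is

$$\dot{\widehat y}+A\widehat y+F(t,\Pi_M\widehat y)=-\lambda\sum_{i=1}^{S_\sigma}c_i(t)\bigl((\mathfrak w_i,\widehat y)_H-w_i(t)\bigr)\mathfrak g_i,\qquad\widehat y(0)=\widehat y_0.\tag{1.4}$$

In the *simultaneous mode*, $c_i\equiv1$. In the *scanning mode with period* $\tau$, the function $c_i$ is $\tau$-periodic, equals $S_\sigma$ on $[(i-1)\tau/S_\sigma,\,i\tau/S_\sigma)$, and vanishes on the rest of $[0,\tau)$. In that mode only one sensor is read at each instant.

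**An estimator with one reading per period.** Fix any $T>0$ and put $t_k=kT$. At time $t_k$, $k\ge1$, we read the single number $w_k=(\mathfrak r_k,y(t_k))_H$ with a sensor $\mathfrak r_k\in H$. Define

$$\|u\|_t=\max\Bigl\{\sup_{[0,t]}|u|_V,\ \Bigl(\frac1t\int_0^t|u|_{\mathrm D(A)}^2\,ds\Bigr)^{1/2}\Bigr\},\qquad J_n=\{k\in\mathbb N: n/2\le k\le n-1\}.$$

Let $\mathcal U_n$ be the set of solutions $u$ of (1.1) on $[0,t_{n+1}]$ such that $|(\mathfrak r_k,u(t_k))_H-w_k|\le\eta_n$ for all $k\in J_n$. The tolerance $\eta_n$ can be taken to be zero for exact data. Choose

$$u_n\in\mathcal U_n\ \text{ with }\ \|u_n\|_{t_{n+1}}\le1+\inf_{u\in\mathcal U_n}\|u\|_{t_{n+1}},\qquad\text{and set }\ \widehat y=u_n\ \text{ on }[t_n,t_{n+1}).\tag{1.5}$$

This estimator uses only the model and past readings. It needs no initial guess, no bound for $y$, and no prescribed rate.

The precise assumptions are in Section 2. In short, we prove the following.

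**Main Result.**

1. *Let $F$ be subcritical and let the sensors satisfy the Poincaré-like condition of* [15]. *Given $M$, $\mu$, and $\varrho>1$, take enough sensors, a large enough $\lambda$ and, in the scanning mode, a small enough $\tau$. Then* (1.4) *satisfies* (1.3) *for every solution obeying* (1.2) *and every $\widehat y_0\in V$.*

2. *Let $F$ be subcritical or critical, and let $T>0$. Draw the $\mathfrak r_k$ independently from an explicit law on $H$ that depends only on $A$. Almost surely, the estimator* (1.5) *with exact data and $\eta_n=0$ satisfies $e^{\mu t}|\widehat y(t)-y(t)|_V\to0$ for all $\mu>0$ and all persistently bounded solutions. If $\alpha_j\ge cj^\theta$ for some $c,\theta>0$, then for large $n$*
$$|\widehat y(t)-y(t)|_V\le\exp\bigl(-\tfrac1{50}\alpha_{\lfloor n/200\rfloor}\,t\bigr),\qquad t_n\le t<t_{n+1}.$$

3. *Even for $F=0$ and $|y(0)|_V=1$, no method based on $n$ scalar averages can guarantee an error smaller than $\exp(-\alpha_{n+1}t)$.*

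### 1.2. Motivation

The initial error is unknown, so a semiglobal theorem does not say how many sensors to install. This difficulty is raised in [15, Sect. 6.1]. Part 1 removes it, and keeps both the output injection and the estimate (1.3) of [15].

One may then ask how many measurements are really needed. With fixed sensors, the number must in general grow with the rate (Section 6.2). Parts 2 and 3 show that this is no longer so when the sensor may change between readings. They also identify, up to the constants $1/50$ and $1/200$, the best accuracy attainable over the class of equations considered, provided the eigenvalues grow at least polynomially. The price is that (1.5) is not a Luenberger observer and has no transient bound like (1.3).

### 1.3. On previous related works

The closest results are [15] and its extension to point measurements by Rodrigues and Seifu [16]. Both are semiglobal and subcritical. The form of the injection in (1.4) and Proposition 3.4 below come from [16].

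The nudging method of Azouani, Olson, and Titi [3] was recently placed in an abstract framework allowing critical growth by Del Sarto, Hieber, Palma, and Zöchling [5]. They impose an a priori condition that excludes blow-up, and they use continuous observations at a sufficiently fine resolution. Observations that are discrete in time are treated in [9], with many modes measured at short intervals.

The two devices in Part 1 are familiar in other settings. Truncation is used for high-gain observers [7] and inertial manifolds [8]. Replacing several actuators by one that switches quickly appears in the work of Azmi, Kunisch, and Rodrigues [1, 2], and rapidly moving observation windows appear in [4].

Part 2 is related to delay embedding theorems [14, 17]. Kalantarov, Kostianko, and Zelik [11] showed that one generic functional is asymptotically determining for autonomous dissipative equations with finitely many equilibria. That functional must in general be nonlinear, and the argument relies on a finite-dimensional attractor. Random measurements of finite-dimensional linear systems are studied in [18].

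Our proof borrows two ideas. One is to combine a covering with a small-ball probability, as in [10, 17]. The other is to build coverings from a squeezing inequality, as in [6]. The estimator (1.5) is a form of variational data assimilation [13]. In our setting there need be no attractor. We cover a class of trajectories that grows with time, at a superexponentially fine precision, and we control the frequency of differences at the reading instants. To our knowledge, the resulting convergence theorem and its rate are new.

### 1.4. Illustrating example. Scalar parabolic equations

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain that is convex or of class $C^2$. With $\nu>0$ and homogeneous Dirichlet or Neumann conditions, consider

$$\partial_ty+(-\nu\Delta+1)y+ay+b\cdot\nabla y+\widetilde a|y|^{r_1-1}y+(\widetilde b\cdot\nabla y)|y|^{r_2-1}y=f.\tag{1.6}$$

The coefficients $a,b,\widetilde a,\widetilde b$ are bounded measurable functions of $(x,t)$, and $f\in L^2_{\rm loc}([0,\infty),L^2(\Omega))$.

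Part 1 applies for $r_1\in[1,5)$ and $r_2\in[1,2)$. Part 2 also covers the endpoints $r_1=5$ and $r_2=2$, and it allows unbounded solutions with $\|y\|_t=o(t^{1/(4d)})$. In both parts the sensors can be indicator functions of sets that cover an arbitrarily small prescribed fraction of $\Omega$. See Corollary 5.4.

### 1.5. Contents and notation

Section 2 lists the assumptions. Section 3 proves Part 1, and Section 4 proves Parts 2 and 3. Section 5 treats (1.6), and Section 6 discusses the limits of the results. The auxiliary propositions of Sections 2–4 are proved in the Appendix.

A solution on a bounded interval $I$ is an element of $W(I)=L^2(I,\mathrm D(A))\cap H^1(I,H)$ that satisfies the equation almost everywhere. A global solution is a solution on every $[0,t]$. Recall that $W(I)\subset C(\overline I,V)$ and that $\frac d{dt}|z|_V^2=2(\dot z,Az)_H$ for $z\in W(I)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

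## 2. Assumptions

All Hilbert spaces are real, and $H$ is identified with its dual.

**Assumption 2.1.** The space $H$ is infinite-dimensional, and the inclusion $V\subset H$ is dense and compact. The operator $A\colon V\to V'$ is given by $\langle Au,v\rangle=(u,v)_V$. For every $u\in \mathrm D(A)$ we have $F(\cdot,u)\in L^2_{\rm loc}([0,\infty),H)$.

We set $|u|_{\mathrm D(A)}=|Au|_H$. Let $(e_j)$ be an orthonormal basis of $H$ with $Ae_j=\alpha_je_j$, and let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$.

The next two inequalities are required for almost every $t$, all $M\ge1$, and all $u,v\in \mathrm D(A)$ with $|u|_V,|v|_V\le M$.

**Assumption 2.2** (at most critical growth). There is a continuous nondecreasing function $L\colon[1,\infty)\to[1,\infty)$ such that

$$|F(t,u)-F(t,v)|_H\le\tfrac14|u-v|_{\mathrm D(A)}+L(M)\bigl(1+|u|_{\mathrm D(A)}+|v|_{\mathrm D(A)}\bigr)|u-v|_V.$$

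We then write $\Gamma(M)=L(M)^2(1+2M)^2$.

**Assumption 2.3** (subcritical growth). For every $\varepsilon>0$ there is a constant $C_{M,\varepsilon}$ such that

$$|F(t,u)-F(t,v)|_H\le\varepsilon|u-v|_{\mathrm D(A)}+\bigl(C_{M,\varepsilon}+\varepsilon|v|_{\mathrm D(A)}\bigr)|u-v|_V.$$

For the observer (1.4) we use, as in [15], a sequence of finite families $\{\mathfrak w_1,\dots,\mathfrak w_{S_\sigma}\}\subset H$ indexed by $S$. We write $\mathcal Z_Su=((\mathfrak w_i,u)_H)_{i}\in\mathbb R^{S_\sigma}$. The following is [15, Assumption 2.7].

**Assumption 2.4.** The numbers $\beta_S=\inf\{|u|_{\mathrm D(A)}^2: u\in\mathrm D(A),\ |u|_V=1,\ \mathcal Z_Su=0\}$ tend to infinity.

For the estimator (1.5) we use random sensors.

**Definition 2.5.** Let $q>0$ and $\Phi\ge1$. A random element $\mathfrak r$ of $H$ is *$(q,\Phi)$-spread* if $|\mathfrak r|_{V'}\le\Phi$ always, and

$$\mathbb P\bigl(|(\mathfrak r,u)_H|\le\eta|u|_V\bigr)\le\Phi\eta\quad\text{for all }\eta>0\text{ and all }u\in V\text{ with }0<|u|_V\le q|u|_H.$$

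This property is preserved if $q$ decreases or $\Phi$ increases.

**Assumption 2.6.** The sensors $\mathfrak r_1,\mathfrak r_2,\dots$ are independent. There are positive integers $N_n$ and numbers $\Phi_n\ge1$ such that, with $\Lambda_n=\alpha_{N_n}$:

- $\log\Phi_n=o(n\Lambda_n)$ as $n\to\infty$;
- for all large $n$, we have $N_n\le n/200$, and every $\mathfrak r_k$ with $k\in J_n$ is $(T^{-1/2}e^{T\Lambda_n},\Phi_n)$-spread.

The next two propositions show that these assumptions cover the whole class of equations in [15].

**Proposition 2.7.** *Let $A_{\rm rc}\in L^\infty((0,\infty),\mathcal L(V,H))$. Suppose that $|\mathcal N(t,u)-\mathcal N(t,v)|_H$ is bounded by a finite sum of terms*

$$C\bigl(|u|_V^{\zeta_1}|u|_{\mathrm D(A)}^{\zeta_2}+|v|_V^{\zeta_1}|v|_{\mathrm D(A)}^{\zeta_2}\bigr)|u-v|_V^{\delta_1}|u-v|_{\mathrm D(A)}^{\delta_2},$$

*each with nonnegative exponents such that $\delta_1+\delta_2\ge1$, $\delta_2<1$, and $\zeta_2+\delta_2\le1$. Then Assumption 2.2 holds. If $\zeta_2+\delta_2<1$ in every term, as in* [15, Assumption 2.4], *then Assumption 2.3 holds as well.*

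**Proposition 2.8.** *Let Assumption 2.1 hold. Put $\mathfrak r_k=\sum_{j\ge1}j^{-1}\xi_{k,j}e_j$, where the $\xi_{k,j}$ are independent and uniform on $[-1,1]$. For every $T>0$, Assumption 2.6 holds with some $N_n\to\infty$. If $\alpha_j\ge cj^\theta$ with $c,\theta>0$, it holds with $N_n=\lfloor n/200\rfloor$ for $n\ge200$.*

## 3. Global exponential stability of the error dynamics

**Theorem 3.1.** *Let Assumptions 2.1, 2.3, and 2.4 hold, and let $M\ge1$, $\mu>0$, and $\varrho>1$. There exist $S^*$, $\lambda^*(S,G)>0$, and $\tau^*(S,G,\lambda)>0$ with the following property.*

*Let $S\ge S^*$, let $G$ be symmetric positive definite, and let $\lambda\ge\lambda^*$. Use either the simultaneous mode or the scanning mode with $\tau\le\tau^*$. Then, for every solution $y$ of* (1.1) *satisfying* (1.2) *and every $\widehat y_0\in V$, system* (1.4) *has a unique global solution, and* (1.3) *holds.*

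**Remark 3.2.** The oblique projection injection of [15] is a special case of the simultaneous mode. Let $(\varphi_i)$ be the basis of the auxiliary space $\widetilde{\mathcal W}_S$ of [15] that is dual to $(\mathfrak w_i)$. That injection is obtained with $G_{ij}=(A^{\ell/2}\varphi_i,A^{\ell/2}\varphi_j)_H$. With this choice, (1.4) is the equation of the observer in [15] whenever $|\widehat y|_V\le M$.

### 3.1. Auxiliary results

We work under the assumptions of the theorem and write $F_M(t,u)=F(t,\Pi_Mu)$.

**Proposition 3.3.** *For all $\varepsilon>0$ and all $u,v\in \mathrm D(A)$,*

$$|F_M(t,u)-F_M(t,v)|_H\le\varepsilon|u-v|_{\mathrm D(A)}+\bigl(C_{M,\varepsilon}+2\varepsilon|v|_{\mathrm D(A)}\bigr)|u-v|_V.$$

**Proposition 3.4** (cf. [16, Lemma 3.4]). *If $\beta_S>\overline\mu$, there is $\lambda^*(S,G)>0$ such that*

$$|u|_{\mathrm D(A)}^2+2\lambda\,G\mathcal Z_Su\cdot\mathcal Z_Su\ge\overline\mu|u|_V^2\quad\text{for all }u\in \mathrm D(A),\ \lambda\ge\lambda^*.$$

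### 3.2. Proof of the estimate in Theorem 3.1

Choose $\varepsilon,\gamma\in(0,\frac1{10}]$ with $32\varepsilon^2M^2\le\frac12\log\varrho$ and $\frac{1+\gamma}{1-\gamma}\le\sqrt\varrho$. Set

$$\overline\mu=2\mu+16C_{M,\varepsilon}^2+\log\varrho.$$

Take $S^*$ such that $\beta_S>\overline\mu$ for $S\ge S^*$, and take $\lambda^*$ from Proposition 3.4. Define

$$B(t)u=\sum_ic_i(t)(\mathfrak w_i,u)_H\,\mathfrak g_i,\qquad\overline Bu=\sum_i(\mathfrak w_i,u)_H\,\mathfrak g_i.$$

These operators are bounded from $H$ to $\mathrm D(A)$, uniformly in $t$ and $\tau$. Moreover, $(\overline Bu,Au)_H=G\mathcal Z_Su\cdot\mathcal Z_Su$.

Let $\widehat y$ solve (1.4) on some interval, and put $z=\widehat y-y$. Since $\Pi_My=y$,

$$\dot z+Az+\lambda B(t)z=g,\qquad g=F_M(t,y)-F_M(t,y+z).\tag{3.1}$$

Proposition 3.3 with $v=y$ gives

$$|g|_H\le\varepsilon|z|_{\mathrm D(A)}+h|z|_V,\qquad h=C_{M,\varepsilon}+2\varepsilon|y|_{\mathrm D(A)}.\tag{3.2}$$

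The function $h$ does not depend on $z$, which is what makes the result global.

To replace $B$ by $\overline B$, put

$$\mathcal K(t)=\lambda\int_0^t(B(s)-\overline B)\,ds,\qquad\zeta=z+\mathcal Kz.$$

In the simultaneous mode $\mathcal K=0$. In the scanning mode $\overline B$ is the mean of $B$ over a period, so $|\mathcal K(t)|_{\mathcal L(H,\mathrm D(A))}\le C\tau$, where $C$ depends on $(S,G,\lambda)$. Differentiating $\zeta$, we obtain

$$\dot\zeta+A\zeta+\lambda\overline B\zeta=g+\widetilde g,\qquad\widetilde g=\mathcal K\dot z+(A+\lambda\overline B)\mathcal Kz.\tag{3.3}$$

By (3.1), $|\dot z|_H\le C|z|_{\mathrm D(A)}+|g|_H$. Hence there is $\tau^*(S,G,\lambda)$ such that, for $\tau\le\tau^*$,

$$|\mathcal Kz|_V\le\gamma|z|_V,\qquad|\mathcal Kz|_{\mathrm D(A)}\le\gamma|z|_{\mathrm D(A)},\qquad|\widetilde g|_H\le\gamma\bigl(|z|_{\mathrm D(A)}+|g|_H\bigr).$$

Together with (3.2), this yields

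$$|g+\widetilde g|_H\le\frac{(1+\gamma)\varepsilon+\gamma}{1-\gamma}|\zeta|_{\mathrm D(A)}+\frac{1+\gamma}{1-\gamma}h|\zeta|_V\le\tfrac14|\zeta|_{\mathrm D(A)}+2h|\zeta|_V.$$

Multiply (3.3) by $2A\zeta$. Young's inequality and Proposition 3.4 give

$$\tfrac d{dt}|\zeta|_V^2\le-|\zeta|_{\mathrm D(A)}^2-2\lambda\,G\mathcal Z_S\zeta\cdot\mathcal Z_S\zeta+8h^2|\zeta|_V^2\le(8h^2-\overline\mu)|\zeta|_V^2.$$

By (1.2),

$$4\int_s^th^2\le8C_{M,\varepsilon}^2(t-s)+32\varepsilon^2M^2(1+t-s)\le\tfrac12\log\varrho+\bigl(\tfrac12\overline\mu-\mu\bigr)(t-s).$$

Therefore $|\zeta(t)|_V\le\sqrt\varrho\,e^{-\mu(t-s)}|\zeta(s)|_V$. Since $(1-\gamma)|z|_V\le|\zeta|_V\le(1+\gamma)|z|_V$, inequality (1.3) holds on the interval of existence.

### 3.3. On the existence and uniqueness of solutions

Let $I=(s,s+\vartheta)$ with $\vartheta\le1$. Give $X=C(\overline I,V)\cap L^2(I,\mathrm D(A))$ the maximum of the two norms. The solution of $\dot z+Az=\phi$ satisfies $|z|_X\le|z(s)|_V+|\phi|_{L^2(I,H)}$.

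Write (3.1) as $\dot z+Az=\mathcal G(z)$, so that $\mathcal G(0)=0$. Proposition 3.3 shows that, for every $\varepsilon'>0$, the map $\mathcal G$ is Lipschitz from the ball of radius $R$ in $X$ into $L^2(I,H)$, with constant at most

$$\varepsilon'(1+2M+2R)+(C_{M,\varepsilon'}+C)\sqrt\vartheta.$$

Choose $\varepsilon'$, and then $\vartheta$, so that this constant is at most $1/2$. The choice depends on $R$ but not on $s$. If $|z(s)|_V\le R/2$, the contraction principle gives a unique solution in that ball.

By the estimate just proved, we can take $R=2\varrho|z(0)|_V+1$ and repeat this step indefinitely. This gives a global solution. Any two solutions on a bounded interval lie in a common large ball, so the same argument gives uniqueness. Theorem 3.1 is proved. ∎

## 4. Superexponential decay of the error with one reading per period

We allow small errors in the readings. Throughout this section we suppose that

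$$0\le\eta_n\le e^{-\Lambda_nt_n/12},\qquad|w_k-(\mathfrak r_k,y(t_k))_H|\le\eta_n\quad\text{for all }n\text{ and }k\in J_n.\tag{4.1}$$

Then $y|_{[0,t_{n+1}]}\in\mathcal U_n$, so a choice as in (1.5) is always possible.

**Theorem 4.1.** *Let $T>0$, and let Assumptions 2.1, 2.2, and 2.6 hold. Almost surely, there is $n_0$ with the following property. Let $y$ be any global solution of* (1.1), *and let $\widehat y$ be any estimate given by* (1.5) *and* (4.1). *If $n\ge n_0$ and*

$$\Gamma\bigl(1+\|y\|_{t_{n+1}}\bigr)\le\Lambda_n/1000,\tag{4.2}$$

*then*

$$|\widehat y(t)-y(t)|_V\le e^{-\Lambda_nt/50}\quad\text{for all }t\in[t_n,t_{n+1}).\tag{4.3}$$

*If moreover $N_n\to\infty$, then almost surely the following holds. For all $M\ge1$ and $\mu>0$ there is $C$ such that $|\widehat y(t)-y(t)|_V\le Ce^{-\mu t}$ for all $t\ge0$ and all solutions satisfying* (1.2).

The exceptional null set depends on the equation and on $T$. It does not depend on $y$, on $\mu$, or on the choices made in (1.5). Together with Proposition 2.8, the theorem gives Part 2 of the Main Result. Part 3 is the following standard width argument.

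**Theorem 4.2.** *Let Assumption 2.1 hold with $F=0$, and let $t>0$. Suppose that $\widehat y(t)$ is computed from $n$ readings of the form $(\mathfrak w,y(s))_H$, where each sensor and each instant may depend on the earlier readings. Then some solution with $|y(0)|_V=1$ satisfies*

$$|\widehat y(t)-y(t)|_V\ge e^{-\alpha_{n+1}t}.$$

For a randomized method, this applies to each realization.

### 4.1. Auxiliary results

Let $\mathcal Y(t,M)$ be the set of solutions of (1.1) on $[0,t]$ with $\|y\|_t\le M$. For such a solution put $h_y=L(M)(\frac12+|y|_{\mathrm D(A)})$. Minkowski's inequality gives

$$4\int_0^th_y^2\le\Gamma(M)\,t.\tag{4.4}$$

By Assumption 2.2, the difference $z=y_1-y_2$ of two elements of $\mathcal Y(t,M)$ satisfies

$$|\dot z+Az|_H\le\tfrac14|z|_{\mathrm D(A)}+h|z|_V\tag{4.5}$$

with $h=h_{y_1}+h_{y_2}$. In particular, $\int_0^th^2\le\Gamma(M)t$.

**Proposition 4.3.** *Let $z\in W((s,t))$ satisfy* (4.5) *with $0\le h\in L^2(s,t)$, and put $E=\int_s^th^2$. Then, for every $N\ge1$,*

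$$|z(t)|_V\le e^E|z(s)|_V,\tag{4.6}$$

$$|(1-P_N)z(t)|_V^2\le\bigl(e^{-\alpha_N(t-s)}+\tfrac98e^{2E}-1\bigr)|z(s)|_V^2,\tag{4.7}$$

$$(t-s)|z(t)|_V^4\le e^{7E}|z(s)|_V^2|z(s)|_H^2.\tag{4.8}$$

Inequality (4.8) says that a difference which is concentrated at high frequencies at a single instant must shrink afterwards. Inequality (4.7) leads to the following covering.

**Proposition 4.4.** *Let $0<s\le t$ and $M\ge1$. Let $N,K$ be positive integers with $\alpha_Ns\ge3K$ and $\Gamma(M)t\le K/100$. Then $\mathcal Y(t,M)$ can be partitioned into at most $e^{5NK}$ classes so that any two solutions in one class satisfy*

$$\sup_{[s,t]}|y_1-y_2|_V\le2Me^{-K/2}.$$

### 4.2. Proof of Theorem 4.1

Fix a large $n$ and write

$$N=N_n,\qquad\Lambda=\Lambda_n,\qquad\Phi=\Phi_n,\qquad q=T^{-1/2}e^{T\Lambda},\qquad K=\lfloor\Lambda t_n/6\rfloor.$$

If $\Lambda<1000\,\Gamma(1)$, no solution satisfies (4.2) and there is nothing to prove for this $n$. Otherwise define $M\ge1$ by $\Gamma(M)=\Lambda/1000$. Then $M\le\sqrt\Lambda$. Since $\Lambda\ge\alpha_1$, Assumption 2.6 shows that for all large $n$

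$$K\ge1,\qquad 1\le N\le\frac n{200},\qquad\Gamma(M)t_{n+1}\le\frac K{100},\qquad3\Phi^2\le e^{K/20}.\tag{4.9}$$

Apply Proposition 4.4 with $s=t_n/2$ and $t=t_{n+1}$. Choose one representative in each class, independently of the sensors. Call a pair $(p_1,p_2)$ of representatives *distant* if $z=p_1-p_2$ satisfies

$$|z(t_*)|_V\ge2Me^{-K/8}\quad\text{for some }t_*\in[t_n,t_{n+1}].\tag{4.10}$$

**Step 1: a distant pair has moderate frequency at many reading instants.** Fix a distant pair. By (4.6) and (4.9),

$$|z(t_k)|_V\ge2Me^{-K/8-K/100}\quad\text{for all }k\in J_n.\tag{4.11}$$

Call $k\in J_n$ *good* if $|z(t_k)|_V\le q|z(t_k)|_H$, and *bad* otherwise. Put $E_k=\int_{t_k}^{t_{k+1}}h^2$. For a bad $k$, inequality (4.8) and the definition of $q$ give

$$|z(t_{k+1})|_V\le e^{7E_k/4-T\Lambda/2}|z(t_k)|_V.$$

On the rest of $[0,t_*]$ we use (4.6). If there are $n_{\rm b}$ bad indices, then $|z(0)|_V\le2M$ yields

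$$2Me^{-K/8}\le|z(t_*)|_V\le2Me^{7K/400-n_{\rm b}T\Lambda/2}.$$

Hence $n_{\rm b}T\Lambda/2\le K/6\le nT\Lambda/36$, that is, $n_{\rm b}\le n/18$. The set $J_n$ has $\lfloor n/2\rfloor$ elements and $n\ge200$. So at least $n/3$ indices are good.

**Step 2: with high probability the readings separate all distant pairs.** For a distant pair, consider the event

$$|(\mathfrak r_k,z(t_k))_H|\le6M\Phi e^{-K/2}\quad\text{for all }k\in J_n.\tag{4.12}$$

Let $k$ be good. By (4.11) and Definition 2.5, the $k$th inequality in (4.12) has probability at most

$$3\Phi^2e^{-K/2+K/8+K/100}\le e^{-3K/10}.$$

The good indices do not depend on the sensors, and the sensors are independent. So (4.12) has probability at most $e^{-nK/10}$.

Let $\mathcal B_n$ be the event that (4.12) holds for some distant pair. There are at most $e^{10NK}$ pairs, and therefore

$$\mathbb P(\mathcal B_n)\le e^{10NK-nK/10}\le e^{-nK/20}\le e^{-n/20}.$$

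By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal B_n$ occur.

**Step 3: the error of the estimator.** Suppose that $\mathcal B_n$ does not occur and that $y$ satisfies (4.2). Since $y\in\mathcal U_n$,

$$\|u_n\|_{t_{n+1}}\le1+\|y\|_{t_{n+1}}\le M.$$

Thus $u_n$ and $y$ both belong to $\mathcal Y(t_{n+1},M)$. Let $p_1$ and $p_2$ be their representatives, and put $z=p_1-p_2$. On $[t_n/2,t_{n+1}]$ we have

$$|z-(u_n-y)|_V\le4Me^{-K/2}.$$

By (4.1), $\eta_n\le e^{-K/2}$. Hence, for $k\in J_n$,

$$|(\mathfrak r_k,z(t_k))_H|\le2\eta_n+4M\Phi e^{-K/2}\le6M\Phi e^{-K/2}.$$

So the pair is not distant. On $[t_n,t_{n+1}]$ it follows that

$$|u_n-y|_V\le2Me^{-K/8}+4Me^{-K/2}\le7\sqrt\Lambda\,e^{-\Lambda t_n/48}.$$

For large $n$, uniformly in $\Lambda\ge\alpha_1$, the right-hand side is at most $e^{-\Lambda t_{n+1}/50}$. This proves (4.3).

For the last assertion, let $y$ be persistently bounded by a fixed $M_0$. Then $\|y\|_t\le M_0(1+1/T)^{1/2}$ for $t\ge T$. If $N_n\to\infty$, both (4.2) and $\Lambda_n\ge50\mu$ hold for all large $n$, uniformly in $y$. On the finitely many remaining intervals, the error is at most $1+2M_0(1+1/T)^{1/2}$. ∎

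### 4.3. Proof of Theorem 4.2

Run the method with all readings equal to zero. This fixes $n$ sensors, $n$ instants, and an estimate $\widehat y(t)$. The readings are linear in $y(0)$. So there is $y_0\in\operatorname{span}\{e_1,\dots,e_{n+1}\}$ with $|y_0|_V=1$ for which they all vanish.

The two solutions $\pm e^{-tA}y_0$ then produce the same estimate. For one of them the error is at least $|e^{-tA}y_0|_V\ge e^{-\alpha_{n+1}t}$. ∎

## 5. Parabolic equations evolving in smooth or convex domains

For (1.6) we take $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ or $H^1(\Omega)$, and $A=-\nu\Delta+1$. Assumption 2.1 holds. We use the following classical facts:

- elliptic regularity, $|u|_{H^2}\le C|u|_{\mathrm D(A)}$;
- the embedding $H^1\subset L^6$;
- Agmon's inequality, $|u|_{L^\infty}^2\le C|u|_V|u|_{\mathrm D(A)}$;
- Weyl's bounds, $cj^{2/d}\le\alpha_j\le Cj^{2/d}$.

### 5.1. The nonlinearity

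**Lemma 5.1.** *If $r_1\in[1,5]$ and $r_2\in[1,2]$, then Assumption 2.2 holds with $L(M)=CM^3$. If moreover $r_1<5$ and $r_2<2$, then Assumption 2.3 holds.*

*Proof.* Consider the inequalities, for $\xi\in\mathbb R$,

$$r_1|\xi|^{r_1-1}\le C_\gamma+\gamma\xi^4,\qquad|\xi|^{r_2}\le C_\gamma+\gamma\xi^2,\qquad r_2|\xi|^{r_2-1}\le C_\gamma+\gamma|\xi|.$$

In the first case they hold with $\gamma=C_\gamma=5$. In the second case they hold for every $\gamma>0$ with a suitable $C_\gamma$. With $z=u-v$, they bound $|\mathcal N(t,u)-\mathcal N(t,v)|$ pointwise by a constant times

$$C_\gamma\bigl(|z|+|\nabla z|+|z||\nabla v|\bigr)+\gamma\bigl((u^4+v^4)|z|+u^2|\nabla z|+(|u|+|v|)|z||\nabla v|\bigr).$$

For $|u|_V,|v|_V\le M$, the inequalities of Hölder and Agmon give

$$\begin{aligned}
|u^4z|_H&\le|u|_{L^6}^2|u|_{L^\infty}^2|z|_{L^6}\le CM^3|u|_{\mathrm D(A)}|z|_V,\\
|u^2\nabla z|_{L^2}&\le CM|u|_{\mathrm D(A)}|z|_V,\\
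|uz\nabla v|_{L^2}&\le|u|_{L^6}|z|_{L^6}|\nabla v|_{L^6}\le CM|v|_{\mathrm D(A)}|z|_V,\\
|z\nabla v|_{L^2}&\le|z|_{L^6}|\nabla v|_{L^3}\le CM^{1/2}|v|_{\mathrm D(A)}^{1/2}|z|_V.
\end{aligned}$$

The same bounds hold with $v$ in place of $u$. Hence

$$|F(t,u)-F(t,v)|_H\le C\Bigl((1+C_\gamma)\bigl(1+M^{1/2}|v|_{\mathrm D(A)}^{1/2}\bigr)+\gamma M^3\bigl(|u|_{\mathrm D(A)}+|v|_{\mathrm D(A)}\bigr)\Bigr)|z|_V.$$

The first claim follows. For the second, take $\gamma$ small, apply Young's inequality to $|v|_{\mathrm D(A)}^{1/2}$, and use

$$\bigl(|u|_{\mathrm D(A)}+|v|_{\mathrm D(A)}\bigr)|z|_V\le2|v|_{\mathrm D(A)}|z|_V+2M|z|_{\mathrm D(A)}.\tag{5.1}$$

Inequality (5.1) follows from the triangle inequality and $|z|_V\le2M$. ∎

### 5.2. Satisfiability of the assumptions on the sensors

Fix a volume fraction $\kappa\in(0,1)$. Let $\mathcal Q_\delta$ be the family of open cubes of the grid $\delta\mathbb Z^d$ that are contained in $\Omega$.

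The first lemma is a short compactness argument. It gives in particular the statement of [15, Conjecture 4.6].

**Lemma 5.2.** *For each $Q\in\mathcal Q_{1/S}$, let $\omega_Q\subset Q$ be measurable with $|\omega_Q|=\kappa|Q|$. Then the sensors $1_{\omega_Q}$ satisfy Assumption 2.4.*

*Proof.* Suppose not. Along a subsequence there are $u_S$, bounded in $\mathrm D(A)$, with $|u_S|_V=1$ and $\mathcal Z_Su_S=0$. We may assume that $u_S\to u$ in $V$.

Let $\varphi\in C_c(\Omega)$, and let $x_Q$ be the centre of $Q$. The functions $\varphi_S=\kappa^{-1}\sum_Q\varphi(x_Q)1_{\omega_Q}$ are uniformly bounded. Testing them against continuous functions gives Riemann sums, so $\varphi_S\rightharpoonup\varphi$ in $H$. Thus $(u,\varphi)_H=\lim(u_S,\varphi_S)_H=0$. Hence $u=0$, which contradicts $|u|_V=1$. ∎

For the random sensors, take independent variables $\xi_Q$, uniform on $(0,1)$. Let $x_1^Q$ be the infimum of $x_1$ on $Q$, and define

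$$\omega(\delta)=\bigcup_{Q\in\mathcal Q_\delta}\{x\in Q: x_1-x_1^Q<\kappa\delta\xi_Q\}.$$

This is a union of rectangles of random widths, of total volume at most $\kappa|\Omega|$.

**Lemma 5.3.** *There are $c,C>0$ such that $1_{\omega(\delta)}$ is $(c\delta^{-1/3},C\delta^{-d-1})$-spread for all $\delta\in(0,1]$.*

*Proof.* The bound in $V'$ is clear. For $u\in V$ and $Q\in\mathcal Q_\delta$, put

$$\pi_Q=\bigl(|u|_{L^2(Q)}-2\delta|\nabla u|_{L^2(Q)}\bigr)_+.$$

The part of $\Omega$ outside the cubes has measure at most $C\delta$. Hölder's inequality and $H^1\subset L^6$ therefore give

$$|u|_H\le\Bigl(\sum_Q\pi_Q^2\Bigr)^{1/2}+C_1\delta^{1/3}|u|_V.$$

Let $q=\delta^{-1/3}/(2C_1)$ and suppose that $0<|u|_V\le q|u|_H$. Then $\sum\pi_Q^2\ge|u|_H^2/4$. There are at most $|\Omega|\delta^{-d}$ cubes, so one of them satisfies

$$\delta^{-d/2}\pi_Q\ge\tfrac12|\Omega|^{-1/2}|u|_H.$$

On this cube, let $u_Q$ be the mean of $u$, and let $U(x_1)$ be its mean over the cross-section at $x_1$. The function $U$ belongs to $H^1$ and has mean $u_Q$. Hence

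$$|U-u_Q|\le\int|U'|\le\delta^{1-d/2}|\nabla u|_{L^2(Q)}.$$

Poincaré's inequality gives $|u|_{L^2(Q)}\le\delta^{d/2}|u_Q|+\delta|\nabla u|_{L^2(Q)}$. Consequently $|U|\ge\delta^{-d/2}\pi_Q>0$ everywhere, and $U$ has constant sign.

Freeze all the variables except $\xi_Q$. Then $(1_{\omega(\delta)},u)_H$ is a monotone function of $\xi_Q$, with derivative $\kappa\delta^dU(x_1^Q+\kappa\delta\xi_Q)$. It follows that

$$\mathbb P\bigl(|(1_{\omega(\delta)},u)_H|\le\eta|u|_V\bigr)\le\frac{4|\Omega|^{1/2}q}{\kappa\delta^d}\,\eta\le C\delta^{-d-1}\eta.\qquad∎$$

### 5.3. The result for scalar equations

**Corollary 5.4.** *Consider* (1.6).

(a) *If $r_1\in[1,5)$ and $r_2\in[1,2)$, then Theorem 3.1 applies with the sensors of Lemma 5.2.*

(b) *Let $r_1\in[1,5]$, $r_2\in[1,2]$, and $T>0$. Take independent sensors $\mathfrak r_k=1_{\omega(\delta_k)}$ with $\delta_k=\exp(-k^{2/d+1/2})$, exact readings, and $\eta_n=0$. Almost surely, for every global solution with $\|y\|_t=o(t^{1/(4d)})$, the estimator* (1.5) *satisfies*

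$$|\widehat y(t)-y(t)|_V\le\exp\bigl(-cT^{-2/d}t^{1+2/d}\bigr)\quad\text{for all large }t.$$

*The constant $c>0$ depends only on $A$. The starting time is uniform over the solutions that satisfy* (1.2) *with a given $M$.*

(c) *If $F=0$, every method that takes one scalar average at each instant $t_k$ has worst-case error at least $\exp(-CT^{-2/d}t^{1+2/d})$ over $|y(0)|_V=1$, at every $t\ge T$. The constant $C$ depends only on $A$.*

*Proof.* Part (a) follows from Lemmas 5.1 and 5.2.

For (b), take $N_n=\lfloor n/200\rfloor$ for $n\ge200$, so that $\Lambda_n$ is comparable to $n^{2/d}$. For $k\in J_n$, the number $\log(1/\delta_k)$ is comparable to $n^{2/d+1/2}$. This is much larger than $T\Lambda_n$, and it is $o(n\Lambda_n)$. Lemma 5.3 thus gives Assumption 2.6 with $\Phi_n=C\delta_n^{-d-1}$. By Lemma 5.1, $\Gamma(M)\le CM^8$, so (4.2) holds for large $n$. Now apply Theorem 4.1.

Part (c) is Theorem 4.2 with $n=\lfloor t/T\rfloor$. ∎

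## 6. Final remarks

### 6.1. On the truncation

The observer of [15] is not global without the truncation. Take a rectangle with Dirichlet conditions, $F(u)=-u^3$, and $y=0$. The sensors of [15, Sect. 4] are centred in the cells of a uniform grid with $2S$ cells on each side.

Let $L_1$ be the first side length. Solve the free Dirichlet problem in the slab $0<x_1<L_1/(4S)$, starting from a large multiple of the first eigenfunction. This solution blows up in finite time [12]. Odd reflections extend it to a solution in $\Omega$ that is odd about a central hyperplane of every sensor. Its output vanishes, so it also solves the untruncated observer equation, for every $\lambda$.

### 6.2. On the need for changing sensors

Theorem 4.1 fails for fixed sensors, even if they are read continuously. On a square, the eigenvalues of the Dirichlet operator $A$ have unbounded multiplicities. So any finite family of sensors is orthogonal to some eigenfunction $\psi$, say $A\psi=\alpha\psi$. For $F=0$ the solutions $\pm e^{-\alpha t}\psi$ have the same output, and no observer achieves a rate larger than $\alpha$ for both.

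The exceptional set in Theorem 4.1 must also depend on the equation. Given any sequence $(\mathfrak r_k)$, choose $\phi$ with $|\dot\phi|\le\pi/T$ so that $u=e_1\cos\phi+e_2\sin\phi$ satisfies $(\mathfrak r_k,u(t_k))_H=0$ for all $k$. Define

$$F(t,v)=-(v,u(t))_H\bigl(\dot u(t)+Au(t)\bigr).$$

This is a uniformly bounded linear operator. The functions $\pm u$ are persistently bounded solutions with the same readings, and they do not approach each other.

### 6.3. On practicability

The observer (1.4) is explicit. Theorem 4.1, by contrast, is a statement about the information contained in the readings. The minimization in (1.5) is in general nonconvex, and we give no efficient algorithm for it. The errors allowed by (4.1) are very small, and we claim nothing about persistent noise.

The sensors in Corollary 5.4(b) are distributed over the whole domain and become very fine as $k$ grows. If only one rate $\mu$ and one bound $M$ are of interest, a fixed mesh suffices. Take $N_n=N$ constant and large in Assumption 2.6, and then fix $\delta$ so that $c\delta^{-1/3}\ge T^{-1/2}e^{T\alpha_N}$ in Lemma 5.3.

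The constants $1/50$ and $1/200$ have not been optimized.

## Appendix

### A.1. Proof of Proposition 2.7

Let $|u|_V,|v|_V\le M$, $z=u-v$, and $X=(|u|_{\mathrm D(A)}+|v|_{\mathrm D(A)})|z|_V$. Since $|z|_V\le2M$ and $\delta_1\ge1-\delta_2$, each term is at most

$$CM^{\zeta_1+\delta_1+\delta_2-1}\,X^{\zeta_2}\,|z|_{\mathrm D(A)}^{\delta_2}\,|z|_V^{1-\zeta_2-\delta_2}.$$

Let $\gamma>0$. Because $\delta_2<1$, Young's inequality bounds this by $\gamma|z|_{\mathrm D(A)}+C_\gamma M^{C}(X+|z|_V)$. This gives Assumption 2.2.

If $\zeta_2+\delta_2<1$, Young's inequality also gives the bound $\gamma(X+|z|_{\mathrm D(A)})+C_{M,\gamma}|z|_V$. Assumption 2.3 then follows from (5.1), which holds in the abstract setting. In both cases $A_{\rm rc}$ contributes at most $C|z|_V$. ∎

### A.2. Proof of Proposition 2.8

We have $|\mathfrak r_k|_H\le2$, so $|\mathfrak r_k|_{V'}\le2\alpha_1^{-1/2}$. Let $j_q$ be the number of eigenvalues smaller than $2q^2$, counted with multiplicity. Let $u=\sum u_je_j$ satisfy $0<|u|_V\le q|u|_H$. Then

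$$\sum_{j>j_q}u_j^2\le\frac{|u|_V^2}{2q^2}\le\frac{|u|_H^2}2.$$

Hence some $j\le j_q$ has $|u_j|\ge|u|_V/(q\sqrt{2j_q})$. Freezing all variables except $\xi_{k,j}$, we obtain

$$\mathbb P\bigl(|(\mathfrak r_k,u)_H|\le\eta|u|_V\bigr)\le\frac{j\eta|u|_V}{|u_j|}\le\sqrt2\,q\,j_q^{3/2}\,\eta.$$

So $\mathfrak r_k$ is $(q,\Phi(q))$-spread for every $q>0$, with $\Phi(q)=C(1+qj_q^{3/2})$. Put $\Phi_n=\Phi(T^{-1/2}e^{T\Lambda_n})$.

In general, let $N_n$ be the largest positive integer $N\le n/200$ with $\log\Phi(T^{-1/2}e^{T\alpha_N})\le\sqrt n$, and let $N_n=1$ if there is none. Then $N_n\to\infty$ and $\log\Phi_n=o(n\Lambda_n)$.

If $\alpha_j\ge cj^\theta$, then $j_q\le Cq^{2/\theta}$. In that case $\log\Phi_n=O(\Lambda_n)$ for every choice of $N_n$. ∎

### A.3. Proof of Proposition 3.3

The map $\Pi_M$ is the metric projection onto a closed ball of $V$, so $|\Pi_Mu-\Pi_Mv|_V\le|u-v|_V$. Write $\Pi_Mu=\chi(u)u$. The factor $\chi$ takes values in $(0,1]$ and is $M^{-1}$-Lipschitz on $V$. Since $M\ge1$, the identity

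$$\Pi_Mu-\Pi_Mv=\chi(u)(u-v)+(\chi(u)-\chi(v))v$$

gives

$$|\Pi_Mu-\Pi_Mv|_{\mathrm D(A)}\le|u-v|_{\mathrm D(A)}+|v|_{\mathrm D(A)}|u-v|_V.$$

Also $|\Pi_Mv|_{\mathrm D(A)}\le|v|_{\mathrm D(A)}$. Now apply Assumption 2.3 to $\Pi_Mu$ and $\Pi_Mv$. ∎

### A.4. Proof of Proposition 3.4

If the claim fails, there are $u_m\in\mathrm D(A)$, $m\ge1$, with $|u_m|_V=1$ and

$$|u_m|_{\mathrm D(A)}^2+2m\,G\mathcal Z_Su_m\cdot\mathcal Z_Su_m<\overline\mu.$$

A subsequence converges weakly in $\mathrm D(A)$ and strongly in $V$. Its limit $u$ satisfies $|u|_V=1$, $\mathcal Z_Su=0$, and $|u|_{\mathrm D(A)}^2\le\overline\mu<\beta_S$. This contradicts the definition of $\beta_S$. ∎

### A.5. Proof of Proposition 4.3

Put $g=\dot z+Az$, $\mathsf a=|z|_{\mathrm D(A)}$, $\mathsf v=|z|_V$, and $\mathsf m=|z|_H$. By (4.5),

$$\tfrac d{dt}\mathsf v^2\le-\tfrac32\mathsf a^2+2h\mathsf v\mathsf a\le-\mathsf a^2+2h^2\mathsf v^2.\tag{A.1}$$

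Gronwall's inequality gives (4.6). It also gives

$$\int_s^t2h^2\mathsf v^2\le(e^{2E}-1)\mathsf v(s)^2,\qquad\int_s^t\mathsf a^2\le e^{2E}\mathsf v(s)^2.$$

Since $|g|_H^2\le\frac18\mathsf a^2+2h^2\mathsf v^2$, we obtain $\int_s^t|g|_H^2\le(\frac98e^{2E}-1)\mathsf v(s)^2$. The component $z_N=(1-P_N)z$ satisfies

$$\tfrac d{dt}|z_N|_V^2\le-|z_N|_{\mathrm D(A)}^2+|g|_H^2\le-\alpha_N|z_N|_V^2+|g|_H^2.$$

This proves (4.7).

For (4.8), put $\Psi=\mathsf v^2\mathsf m^2$. We have $\frac d{dt}\mathsf m^2\le-2\mathsf v^2+\frac12\mathsf a\mathsf m+2h\mathsf v\mathsf m$. Together with (A.1), this gives

$$\dot\Psi\le-\mathsf a^2\mathsf m^2+2h^2\Psi-2\mathsf v^4+\tfrac12\mathsf a\mathsf m\mathsf v^2+2h\mathsf m\mathsf v^3.$$

Now use $\mathsf v^2\le\mathsf a\mathsf m$ and $2h\mathsf m\mathsf v^3\le\mathsf v^4+h^2\Psi$. We obtain $\dot\Psi+\mathsf v^4\le3h^2\Psi$, and hence $\int_s^t\mathsf v^4\le e^{3E}\Psi(s)$.

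By (4.6), $\mathsf v(t)^4\le e^{4E}\mathsf v(s')^4$ for every $s'\in[s,t]$. Integrating in $s'$ proves (4.8). ∎

### A.6. Proof of Proposition 4.4

Put $s_j=js/K$ for $0\le j\le K$. In the critical case $h_y^2$ may concentrate on a few of the intervals $(s_j,s_{j+1})$. We therefore first sort the solutions according to the integers

$$m_j(y)=\Bigl\lceil400\int_{s_j}^{s_{j+1}}h_y^2\Bigr\rceil,\qquad0\le j<K.$$

By (4.4), $\sum_jm_j(y)\le K+100\,\Gamma(M)t\le2K$. So at most $\binom{3K}K\le8^K$ different vectors $(m_j)$ occur.

Fix one such vector. For two solutions that have this vector,

$$\int_{s_j}^{s_{j+1}}(h_{y_1}+h_{y_2})^2\le\frac{m_j}{100}=:\epsilon_j.$$

Define $D_0=2M$ and $D_{j+1}=\frac12e^{5\epsilon_j}D_j$. We claim that the solutions with this vector can be split into at most $17^{Nj}$ classes, in each of which the states at time $s_j$ have $V$-diameter at most $D_j$.

This is clear for $j=0$. Take a class at level $j$. By (4.6), the points $P_Ny(s_{j+1})$ of this class form a set of diameter at most $D=e^{\epsilon_j}D_j$ in an $N$-dimensional Euclidean space. By the usual volume argument, a ball of radius $D$ in that space is covered by $17^N$ balls of radius $D/8$. So we can split the class into at most $17^N$ parts, in each of which these points have diameter at most $D/4$.

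Let $z$ be the difference of two solutions in one part, and put $x=e^{2\epsilon_j}\ge1$. Since $\alpha_N(s_{j+1}-s_j)\ge3$ and $e^{-3}\le\frac1{16}$, inequality (4.7) gives

$$|z(s_{j+1})|_V^2\le\bigl(\tfrac1{16}x+e^{-3}+\tfrac98x-1\bigr)D_j^2\le\tfrac14(5x-4)D_j^2\le\tfrac14x^5D_j^2=D_{j+1}^2.$$

This proves the claim.

Altogether there are at most $8^K17^{NK}\le e^{5NK}$ classes. Since $\sum_j\epsilon_j\le K/50$, we have $D_K\le2M\,2^{-K}e^{K/10}$. By (4.6), distances grow by at most a factor $e^{K/100}$ on $[s,t]$. Finally, $\log2-\frac1{10}-\frac1{100}>\frac12$, which gives the stated bound. ∎

## References

1. B. Azmi, K. Kunisch, S. S. Rodrigues, *Stabilization of nonautonomous parabolic equations by a single moving actuator*, arXiv:2011.13546.
2. B. Azmi, K. Kunisch, S. S. Rodrigues, *Stabilizability of parabolic equations by switching controls based on point actuators*, arXiv:2406.07997.
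3. A. Azouani, E. Olson, E. S. Titi, *Continuous data assimilation using general interpolant observables*, J. Nonlinear Sci. 24 (2014).
4. A. Biswas, Z. Bradshaw, M. S. Jolly, *Convergence of a mobile data assimilation scheme for the 2D Navier–Stokes equations*, Discrete Contin. Dyn. Syst. 43 (2023).
5. G. Del Sarto, M. Hieber, F. Palma, T. Zöchling, *Continuous data assimilation for semilinear parabolic equations: a general approach by evolution equations*, arXiv:2602.20769.
6. A. Eden, C. Foias, B. Nicolaenko, R. Temam, *Exponential Attractors for Dissipative Evolution Equations*, Masson and Wiley, 1994.
7. F. Esfandiari, H. K. Khalil, *Output feedback stabilization of fully linearizable systems*, Internat. J. Control 56 (1992).
8. C. Foias, G. R. Sell, R. Temam, *Inertial manifolds for nonlinear evolutionary equations*, J. Differential Equations 73 (1988).
9. K. Hayden, E. Olson, E. S. Titi, *Discrete data assimilation in the Lorenz and 2D Navier–Stokes equations*, Physica D 240 (2011).
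10. B. R. Hunt, V. Yu. Kaloshin, *Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces*, Nonlinearity 12 (1999).
11. V. Kalantarov, A. Kostianko, S. Zelik, *Determining functionals and finite-dimensional reduction for dissipative PDEs revisited*, arXiv:2111.04125.
12. S. Kaplan, *On the growth of solutions of quasi-linear parabolic equations*, Comm. Pure Appl. Math. 16 (1963).
13. F.-X. Le Dimet, O. Talagrand, *Variational algorithms for analysis and assimilation of meteorological observations: theoretical aspects*, Tellus 38A (1986).
14. J. C. Robinson, *A topological delay embedding theorem for infinite-dimensional dynamical systems*, Nonlinearity 18 (2005).
15. S. S. Rodrigues, *Semiglobal oblique projection exponential dynamical observers for nonautonomous semilinear parabolic-like equations*, arXiv:2011.05222. The numbering used above is that of the arXiv version.
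16. S. S. Rodrigues, D. A. Seifu, *Dynamical observers for parabolic equations with spatial point measurements*, arXiv:2212.01879.
17. T. Sauer, J. A. Yorke, M. Casdagli, *Embedology*, J. Stat. Phys. 65 (1991).
18. M. B. Wakin, B. M. Sanandaji, T. L. Vincent, *On the observability of linear systems from random, compressive measurements*, Proc. 49th IEEE Conference on Decision and Control, 2010.
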